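# The Sampling Interval Sets the Cost of Agnostic Learning from a Gaussian Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal correlation between examples can make a hard learning problem easy, but how much correlation is needed has remained unclear. Assuming that the inputs follow the $d$-dimensional Ornstein–Uhlenbeck equation
$$dX_t=-X_t\,dt+\sqrt2\,dW_t$$
and are observed with arbitrary labels every $\tau$ units of time, we learn halfspaces to excess error $\epsilon$ at cost
$$\mathrm{poly}(d/\epsilon)\cdot\exp\big(O(\min\{\tau,\log d\}/\epsilon^2)\big)$$
for every $\tau\ge\epsilon^2$. Any fixed correlation between consecutive inputs therefore removes the dimension from the base of the bound $d^{O(1/\epsilon^2)}$ for independent data. The exponent is optimal up to a constant in two senses. We prove a matching unconditional lower bound for low-degree polynomial tests at every $\tau$. For $\tau\le1$, we also prove one for all algorithms, assuming that learning with errors is hard for sparse secrets.

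## 1 Introduction

Labelled data often come from a system that evolves continuously and is measured at regular intervals. Statistical analyses usually treat the resulting dependence as a loss of sample size. Computationally it can be a resource, because labels at related inputs reveal how the target varies.

Agnostic learning of halfspaces under the Gaussian distribution is a standard test case. From independent examples, polynomial regression takes time $d^{O(1/\epsilon^2)}$ (Kalai et al. 2008; Diakonikolas, Kane, and Nelson 2010), which is optimal for statistical query algorithms (Diakonikolas et al. 2021). The closest work to ours is Diakonikolas et al. (2023), which obtains time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$ by querying labels at chosen points. A passive observer cannot choose points. When the sampling interval is of order one, the observer does not even see nearby points, since consecutive inputs are at distance of order $\sqrt d$.

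We ask how the cost of learning depends on the sampling interval, and answer with matching exponents from high-frequency sampling to independence.

### 1.1 Contribution

- We give a passive agnostic learner for every sampling interval. At any fixed correlation $\rho=e^{-\tau}\in(0,1)$, it learns halfspaces in time $\mathrm{poly}(d/\epsilon)\,\rho^{-O(1/\epsilon^2)}$. It also handles functions of a fixed number of halfspaces and two-layer networks of any width.
- We show that polynomial tests of degree $\sqrt d$ need $\exp(\Omega(\min\{\tau,\log d\}/\epsilon^2))$ observations to detect a correlated halfspace.
- We reduce learning with errors (LWE) to the trajectory problem. Under sparse-secret hardness, this places the boundary of polynomial time at $\tau\asymp\epsilon^2\log(d/\epsilon)$ in the range $\tau\le1$. For long intervals we give a reduction from learning with independent examples.

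### 1.2 Related Works

**Learning from dynamics.** Bshouty et al. (2005) learn DNF formulas from a random walk on the hypercube, and also from correlated pairs. Inverting the noise operator at a cost exponential in the degree is an idea from their work. Later results cover agnostic juntas (Arpe and Mossel 2008), thresholds of parities (Jackson and Wimmer 2014), Markov random fields (Gaitonde, Moitra, and Mossel 2024), and gradient training on juntas (Cornacchia, Mikulincer, and Mossel 2026). We know of no earlier matching bounds in the sampling interval for agnostic halfspace learning.

**Sequential spectral truncation.** Our features are built by repeated truncation, as in tensor-train decomposition (Oseledets 2011), matrix product state tomography (Cramer et al. 2010), its agnostic version (Bakshi et al. 2024), and implicit moment estimation (Liu and Li 2022). These methods need a Gram matrix at each stage, which coarse observations do not supply. We show that a damped Gram matrix can be estimated and that it suffices. Filling in a diffusion between observations is a familiar device in likelihood inference (Elerian, Chib, and Shephard 2001). Our boosting step is that of Kalai and Kanade (2009). Our approximation of halfspaces follows Diakonikolas, Kane, and Nelson (2010); see Pesenti, Slot, and Wiedmer (2026) for more general classes.

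**Lower bounds for independent data.** Periodic labels and Gaussian lifts of LWE samples appear in Bruna et al. (2021) and Gupte, Vafa, and Vaikuntanathan (2022). Tiegel (2023) and Diakonikolas, Kane, and Ren (2023) apply them to halfspaces. We also use moment matching by duality (Diakonikolas et al. 2021) and the low-degree calculation for a hidden direction (Kunisky, Wein, and Bandeira 2019; Mao and Wein 2021). Our task is to carry these arguments over to dependent inputs with the right dependence on $\tau$.

**Notations.** Let $\gamma=\mathcal N(0,I_d)$ with $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$, summed over components for vector-valued functions. The semigroup
$$P_tF(x)=\mathbb E_{\xi\sim\gamma}F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big)$$
is self-adjoint. It acts as $e^{-jt}$ on $\mathcal H_j$, the span of the Hermite polynomials of total degree $j$. The letters $c,C,\epsilon_0$ denote positive absolute constants, and $\mathrm{sign}(0)=1$.

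## 2 Problem Setting

Let $(X_t)$ be the stationary Ornstein–Uhlenbeck process above, with marginal $\gamma$. We observe $(X_{i\tau},Y_i)_{i=0}^{N-1}$ for a known $\tau>0$, and write $\rho=e^{-\tau}$.

**Assumption 1 (Agnostic labels).** Given the path, the labels $Y_i\in\{\pm1\}$ are independent with means $f(X_{i\tau})$, for an arbitrary measurable $f:\mathbb R^d\to[-1,1]$.

**Remark 1.** Taking $f$ with values in $\{\pm1\}$ covers deterministic labels chosen by an adversary in advance.

The error of a classifier is $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$ on a fresh example with $X\sim\gamma$. An *$\epsilon$-learner* for a class returns, with probability at least $0.9$, a classifier whose error exceeds the best in the class by at most $\epsilon$. The classifier need not belong to the class.

The learner's *cost* is $N$ plus the time to train and to evaluate the classifier once. We count real arithmetic operations and Gaussian draws, and treat eigendecomposition as a polynomial-time operation.

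**Definition 2 (Polynomial networks).** Let $\mathcal P(k,K)$ consist of the polynomials of degree at most $K$ that depend only on the projection of $x$ onto some subspace of dimension at most $k$. For $B\ge1$, let $\mathfrak N(k,K,B)$ consist of the finite sums $\sum_a g_a$ with $g_a\in\mathcal P(k,K)$ and $\sum_a\|g_a\|\le B$. We take $k,K\ge1$ and put $p=\binom{K+k}{k}$.

## 3 Learning at an Arbitrary Sampling Interval

### 3.1 Bridge Estimators

The main subroutine receives responses $R\in[-1,1]$ that are conditionally independent with means $F(X)$. It builds orthonormal features that capture every correlation of $F$ with $\mathcal P(k,K)$. For an accuracy $\alpha\in(0,1)$, set
$$L=\log\frac{3\sqrt K}{\alpha},\qquad m=\Big\lceil\frac{6K^2L^2}{\alpha}\Big\rceil,\qquad s=\frac Lm,\qquad \eta=\frac{\alpha^2e^{-K\tau}}{27m^2p}.\tag{1}$$
Let $r=e^{-s}$ and $\sigma=\sqrt{1-r^2}$. The step $s$ may be far smaller than $\tau$.

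For a stationary path $Z=(Z_0,Z_1,\dots)$ with time step $s$, define the backward innovations
$$\xi_l=(Z_{l-1}-rZ_l)/\sigma.$$
A covariance computation shows that $\xi_1,\dots,\xi_l$ are independent standard Gaussian vectors, independent of the path from $Z_l$ onward. Given matrices $V_l$ with orthonormal columns, define
$$\phi_0=1,\qquad \chi_l=\phi_{l-1}\otimes(1,\xi_l),\qquad \phi_l=V_l^\top\chi_l.\tag{2}$$
By induction, the components of $\chi_l$ are orthonormal functions of $(\xi_1,\dots,\xi_l)$, and so are those of $\phi_l$.

To choose $V_l$, put
$$\Delta_l=\tau\lceil 2ls/\tau\rceil,\qquad b_l=\Delta_l-2ls\in[0,\tau).$$
Take two observations $\Delta_l$ apart, with responses $R$ and $R'$. Join them by a simulated Ornstein–Uhlenbeck bridge $(\tilde X_t)_{0\le t\le\Delta_l}$. Read it inward from both ends, as $Z_i=\tilde X_{is}$ and $Z_i'=\tilde X_{\Delta_l-is}$ for $i\le l$. Only these finitely many Gaussian vectors need to be drawn. Our statistic is
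$$S_l=RR'\,\chi_l(Z)\chi_l(Z')^\top.\tag{3}$$

> **Algorithm 1: Features**
>
> 1. If $\tau>\log d$, return the vector $\phi$ of all orthonormal Hermite polynomials of degree at most $K$.
> 2. Otherwise, for $l=1,\dots,m$, average $(S_l+S_l^\top)/2$ over fresh pairs to obtain $\hat M_l$. Let the columns of $V_l$ be its orthonormal eigenvectors with eigenvalue at least $2\eta$. Abort if there are more than $1/\eta$ of them.
> 3. Return $\phi(x,\omega)=\phi_m(Z)$, where $Z_0=x$, $Z_l=rZ_{l-1}+\sigma\omega_l$, and $\omega$ is a standard Gaussian seed.

The learner calls this subroutine on reweighted labels. Each round has its own independent block of the seed $\omega$, and each observation receives a fresh seed.

> **Algorithm 2: Agnostic learner**
>
> 1. Set $\alpha=\epsilon/(10B)$ and $H=0$.
> 2. Put $h=\mathrm{sign}\,H$ and $R=Y\min\{1,e^{-YH(X,\omega)}\}$. Run Algorithm 1 on these responses.
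> 3. Estimate $\theta=\mathbb E[R\phi]$ and $\theta_0=-\mathbb E[Rh]$ to Euclidean accuracy $\alpha$.
> 4. If $|\hat\theta|\ge3\alpha$, add $\hat\theta\cdot\phi$ to $H$. Otherwise, if $|\hat\theta_0|\ge3\alpha$, add $-\hat\theta_0h$. After either update, return to step 2.
> 5. Draw $\lceil25/\epsilon\rceil$ seeds and return the classifier $h(\cdot,\omega)$ with the least validation error.

### 3.2 Ergodicity

Fresh pairs come from well-separated parts of the one trajectory, by the blocking argument of Yu (1994).

**Proposition 1 (Separated blocks).** Consider $M$ successive blocks of observations, separated by time gaps of at least $G\ge1$. Their joint law is within $M\sqrt d\,e^{-G}$ of the product of their marginal laws in total variation.

### 3.3 Complexity Guarantees

**Theorem 2 (Upper bound for networks).** For every $\tau>0$ and $\epsilon\in(0,1/2)$, Algorithm 2 can be run at cost
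$$(1+1/\tau)\,(dpB/\epsilon)^C\exp\big(CK\min\{\tau,\log d\}\big)$$
so that, with probability at least $0.9$,
$$\mathrm{err}(\hat h)\le\tfrac12\inf_{g\in\mathfrak N(k,K,B)}\mathbb E\,(1-Yg(X))_++\epsilon.$$

**Theorem 3 (Upper bound for halfspaces).** For each fixed $k$, the Boolean functions of $k$ affine halfspaces have an $\epsilon$-learner of cost
$$(1+1/\tau)\,(d/\epsilon)^{C_k}\exp\big(C_k\min\{\tau,\log d\}/\epsilon^2\big).\tag{4}$$

**Remark 2.** The factor $1+1/\tau$ converts elapsed time into a number of observations. The exponential factor has three regimes.

- For $\tau=O(\epsilon^2\log(d/\epsilon))$, it is polynomial in $d/\epsilon$.
- For larger $\tau$ up to $\log d$, it equals $\rho^{-C_k/\epsilon^2}$ and does not involve the dimension.
- For $\tau\ge\log d$, it is the cost of polynomial regression on independent examples.

For the first lower bound, consider two laws for the observations. Under $\mathbb Q$, the labels are independent fair signs, independent of the path. Under $\mathbb P$, a direction $u$ is drawn uniformly from the sphere and $f(x)=f_0(u\cdot x)$. Define
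$$\mathrm{Adv}_D=\sup_\psi\frac{\mathbb E_{\mathbb P}\psi}{(\mathbb E_{\mathbb Q}\psi^2)^{1/2}},$$
where $\psi$ has degree at most $D$ in the inputs of the whole trajectory and depends arbitrarily on the labels. The mean of any such $\psi$ differs between the two laws by at most $(\mathrm{Adv}_D^2-1)^{1/2}$ of its standard deviation under $\mathbb Q$.

**Theorem 4 (Low-degree lower bound).** Let $\epsilon\le\epsilon_0$, $\tau>0$ and $1\le D\le d/4$. There is $f_0:\mathbb R\to[-1,1]$ such that $\mathrm{sign}(u\cdot x)$ has error at most $\frac12-2\epsilon$ and, for every $N$,
$$\mathrm{Adv}_D^2\le\exp\Big(N\,e^{-c\min\{\tau,\,\log(d/D)\}/\epsilon^2}\Big).$$

An $\epsilon$-learner followed by validation distinguishes these two laws. Taking $D=\lfloor\sqrt d\rfloor$ gives the exponent in (4).

To treat all algorithms, let $\mathrm{LWE}(n,\kappa)$ be the following problem. A secret $v\in\{0,\pm1\}^n$ with $\kappa$ nonzero entries is drawn uniformly. The algorithm may request independent samples $(a,b)$ with $a$ uniform on $[0,1)^n$. It must decide whether $b=a\cdot v+e\bmod 1$ with $e\sim\mathcal N(0,1/100)$, or $b$ is uniform and independent of $a$.

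**Theorem 5 (Reductions).** Suppose halfspaces have an $\epsilon$-learner of cost $\mathcal T$ in dimension $d$ at interval $\tau$, where $\epsilon\le\epsilon_0$.

(a) If $1\le\kappa\le n\le d$ and $\kappa\log(2n)\le c\min\{\tau,1\}/\epsilon^2$, then $\mathrm{LWE}(n,\kappa)$ can be solved with advantage $1/2$ in time $(\mathcal Td/\epsilon)^C$.

(b) If $\tau\ge1$, then halfspaces in dimension $n=\min\{d,\lfloor e^\tau\rfloor\}$ can be learned from independent Gaussian examples in time $(\mathcal Td)^C$. The output is a randomized classifier with excess error at most $\epsilon$, with probability at least $0.8$.

**Remark 3.** Let $\tau\le1$ and $\lambda=\tau/\epsilon^2$. Part (a) has two conditional consequences.

- Suppose $\mathrm{LWE}(d,\kappa)$ needs time $d^{\Omega(\kappa)}$ for $\kappa\le\sqrt d$. Choosing $\kappa=\lfloor c\lambda/\log(2d)\rfloor$ gives $\mathcal Td/\epsilon\ge e^{\Omega(\lambda)}$ for $\lambda\le\sqrt d$, which matches (4). The bound is trivial if $\kappa=0$.
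- Suppose instead that $\mathrm{LWE}(n,n)$ needs time $2^{n^{1-o(1)}}$. Choosing $n\asymp\lambda/\log\lambda$ gives $\mathcal Td/\epsilon\ge\exp(\lambda^{1-o(1)})$ as $\lambda\to\infty$ with $\lambda\le d$.

Gupte, Vafa, and Vaikuntanathan (2022) relate such variants to standard LWE. Part (b) transfers any lower bound $n^{\Omega(1/\epsilon^2)}$ for independent examples into the exponent of (4).

### 3.4 Proof Sketch

For $G\in L^2(\gamma)$, define
$$\Phi_l^G(z)=\mathbb E[G(Z_0)\chi_l\mid Z_l=z],\qquad \Psi_l^G=V_l^\top\Phi_l^G,\qquad \Psi_0^G=G.$$
Ordinary sequential truncation would use the Gram matrix of $\Phi_l^F$. Estimating it directly requires labels exactly $2ls$ apart, which are unavailable. The bridge statistic moves the surplus time to the middle of the path.

**Lemma 6 (Damped Gram matrix).** For fixed $V_1,\dots,V_{l-1}$, the matrix $M_l=\mathbb ES_l$ is symmetric, and
$$v^\top M_lv=\|P_{b_l/2}(v\cdot\Phi_l^F)\|^2,\qquad \mathrm{tr}\,M_l\le1,\qquad \mathbb E\|S_l\|_{\rm F}^2\le(\dim\chi_l)^2.$$

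The damping affects which directions are retained, but it does not enter the recursion (2). Its cost $e^{K\tau/2}$ therefore multiplies each truncation error once and does not compound over the $m$ stages.

**Lemma 7 (Feature guarantee).** If $\|\hat M_l-M_l\|_{\rm op}\le\eta$ at every stage, then Algorithm 1 does not abort, and
$$|\langle g,F\rangle|\le\big(|\mathbb E[F(X)\phi]|+\alpha\big)\|g\|\qquad\text{for all }g\in\mathcal P(k,K).$$

Boosting turns this into Theorem 2, and approximation in degree $O(1/\epsilon^2)$ gives Theorem 3.

Theorem 4 requires a bound on products of arbitrarily many labels. For short intervals we use the smallest eigenvalue of the temporal covariance, which is at least of order $\tau$. For long intervals we use the closeness of that covariance to the identity.

**Lemma 8 (Decorrelation).** Let $W$ be sufficiently large, $K_0=\lfloor W^2/12\rfloor$, and $f_1(z)=\sin(Wz)$. There is $f_2:\mathbb R\to[-1,1]$ such that, for $z\sim\mathcal N(0,1)$,
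$$\mathbb E[f_1(z)\,\mathrm{sign}\,z]\ge\frac{0.7}{W},\qquad \mathbb E[f_2(z)\,\mathrm{sign}\,z]\ge\frac1{4W}.$$
Moreover, every centered Gaussian vector $(z_1,\dots,z_n)$ with covariance $\Gamma$ satisfies:

(i) if $\Gamma\succeq\lambda I$ with $\lambda>0$, then $|\mathbb E\prod_if_1(z_i)|\le e^{-\lambda W^2n/2}$;

(ii) if $\|\Gamma-I\|_{\rm op}\le4\nu$ with $0<\nu\le1/64$, then $|\mathbb E\prod_if_2(z_i)|\le\nu^{K_0n/4}$.

Both parts of Theorem 5 assemble a trajectory from independent samples by rejection sampling. In part (a), one step of the diffusion is nearly uniform modulo a fine lattice, so each LWE sample is accepted with constant probability.

## 4 Conclusion

We have shown that $\min\{\tau,\log d\}/\epsilon^2$ governs the cost of agnostically learning halfspaces from an Ornstein–Uhlenbeck trajectory. The upper bound is unconditional. The lower bounds hold unconditionally for low-degree tests, and for general algorithms under the stated hardness assumptions. We have not optimized the constants in the exponents. The bridge estimator relies on known, reversible Gaussian dynamics, and the corresponding trade-off for nonlinear diffusions remains open.

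## A Detailed Proofs of Sections 3.2 and 3.4

### A.1 Proof of Proposition 1

The mutual information of $X_t$ and $X_{t+G}$ is $-\frac d2\log(1-e^{-2G})\le de^{-2G}$. By Pinsker's inequality, their joint law is within $\sqrt d\,e^{-G}$ of $\gamma\otimes\gamma$.

By the Markov property and Assumption 1, the labelled past up to $t$ and the labelled future from $t+G$ are generated from these two points by separate kernels. The same bound therefore holds for the past and the future. Splitting off one block at a time proves the claim. ∎

### A.2 Proof of Lemma 6

The completed path has the stationary Ornstein–Uhlenbeck law. The bridge uses only the endpoints and independent randomness. Given the completed path, $R$ and $R'$ are therefore independent with means $F(Z_0)$ and $F(Z_0')$.

The vector $F(Z_0)\chi_l(Z)$ depends on times in $[0,ls]$, and $F(Z_0')\chi_l(Z')$ on times in $[ls+b_l,\Delta_l]$. The Markov property and reversibility give
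$$M_l=\mathbb E\big[\Phi_l^F(\tilde X_{ls})\,\Phi_l^F(\tilde X_{ls+b_l})^\top\big]=\int\Phi_l^F\,(P_{b_l}\Phi_l^F)^\top d\gamma.$$
Self-adjointness of $P_{b_l/2}$ gives symmetry and the first identity.

The components of $\chi_l$ are orthonormal conditionally on $Z_l$. Bessel's inequality therefore gives, for every $G\in L^2(\gamma)$,
$$\|\Psi_l^G\|\le\|\Phi_l^G\|\le\|G\|.\tag{5}$$
Thus $\mathrm{tr}\,M_l\le\|F\|^2\le1$.

Finally, $\chi_l(Z)$ is independent of the path from time $ls$ onward, and hence of $\chi_l(Z')$. Since $|RR'|\le1$, we get $\mathbb E\|S_l\|_{\rm F}^2\le(\mathbb E|\chi_l|^2)^2=(\dim\chi_l)^2$. ∎

### A.3 Proof of Lemma 7

If $\tau>\log d$, then $g$ lies in the span of the features and Cauchy–Schwarz proves the claim. Assume $\tau\le\log d$.

By Weyl's inequality, $M_l$ has at least $\dim\phi_l$ eigenvalues of size at least $\eta$. It is positive semidefinite with trace at most one, so $\dim\phi_l\le1/\eta$. With $\Pi_l=I-V_lV_l^\top$, we also have
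$$(\Pi_lv)^\top M_l(\Pi_lv)\le3\eta|v|^2\qquad\text{for all }v.\tag{6}$$

Fix $g\in\mathcal P(k,K)$ with $\|g\|=1$. Let $U$ be the space of polynomials of degree at most $K$ on the subspace on which $g$ depends. It is invariant under $P_s$ and under every $\partial_i$. It has an orthonormal basis $(e_a)$ of at most $p$ elements, with $e_a\in\mathcal H_{j_a}$ and $j_a\le K$. We follow $\langle\Psi_l^g,\Psi_l^F\rangle$ from $l=0$ to $l=m$.

*Extension.* Define $AG(z)=\mathbb E_{\xi\sim\gamma}[(1,\xi)\,G(rz+\sigma\xi)]$, which is a contraction by Bessel's inequality. We have $Z_{l-1}=rZ_l+\sigma\xi_l$, and the earlier innovations are independent of $(\xi_l,Z_l)$. Hence $\Phi_l^G$ is obtained by applying $A$ to each component of $\Psi_{l-1}^G$.

For polynomials, Gaussian integration by parts gives $AG=(P_sG,\ \sigma P_s\nabla G)$. So all components of $\Phi_l^g$ and $\Psi_l^g$ lie in $U$. Since $\sum_i\partial_i^*\partial_i=j$ on $\mathcal H_j$, the operator $A^*A$ acts there as
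$$r^{2j}+j\sigma^2r^{2j-2}=\mathbb P\big(\mathrm{Bin}(j,\sigma^2)\le1\big).$$
For $j\le K$, this differs from one by at most $K^2\sigma^4/2\le2K^2s^2$. By (5) and (1),
$$\big|\langle\Phi_l^g,\Phi_l^F\rangle-\langle\Psi_{l-1}^g,\Psi_{l-1}^F\rangle\big|\le2K^2s^2\le\frac{\alpha}{3m}.\tag{7}$$

*Truncation.* Write $\Phi_l^g=\sum_av_ae_a$ with vectors $v_a$ satisfying $\sum_a|v_a|^2\le1$. Then
$$\langle\Phi_l^g,\Phi_l^F\rangle-\langle\Psi_l^g,\Psi_l^F\rangle=\sum_a\langle e_a,(\Pi_lv_a)\cdot\Phi_l^F\rangle=\sum_ae^{j_ab_l/2}\big\langle e_a,P_{b_l/2}\big((\Pi_lv_a)\cdot\Phi_l^F\big)\big\rangle.$$
By Lemma 6, (6), and $b_l<\tau$, the absolute value of this sum is at most
$$e^{K\tau/2}\sqrt{3\eta}\sum_a|v_a|\le e^{K\tau/2}\sqrt{3\eta p}=\frac{\alpha}{3m}.\tag{8}$$

*Last stage.* We have $Z_0=e^{-L}Z_m+\sigma\sum_{l\le m}r^{l-1}\xi_l$, and so $\partial_i\Psi_m^g=e^{-L}\Psi_m^{\partial_ig}$. The Gaussian Poincaré inequality and (5) give
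$$\|\Psi_m^g-\mathbb E\Psi_m^g\|\le e^{-L}\|\nabla g\|\le e^{-L}\sqrt K=\alpha/3.$$
Since $|\mathbb E\Psi_m^g|\le1$ and $\mathbb E\Psi_m^F=\mathbb E[F(X)\phi]$, it follows that
$$|\langle\Psi_m^g,\Psi_m^F\rangle|\le|\mathbb E[F(X)\phi]|+\alpha/3.$$
Adding (7) and (8) over $l=1,\dots,m$ completes the proof. ∎

### A.4 Proof of Lemma 8

Integration by parts gives
$$\mathbb E[\sin(Wz)\,\mathrm{sign}\,z]=\frac{\sqrt{2/\pi}}{W}\Big(1-\int_0^\infty\cos(Wt)\,te^{-t^2/2}\,dt\Big).$$
The integral tends to zero as $W\to\infty$, which proves the bound for $f_1$.

*Construction of $f_2$.* The squared norm of the projection of $e^{iWz}$ onto degrees at most $K_0$ is
$$e^{-W^2}\sum_{j\le K_0}W^{2j}/j!\le2^{K_0}e^{-W^2/2}.$$
For a polynomial $g$ of degree at most $K_0$, hypercontractivity gives $\|g\|_{L^4}\le3^{K_0/2}\|g\|$. Hölder's inequality then gives $\|g\|\le3^{K_0}\|g\|_{L^1}$. Therefore
$$|\mathbb E[gf_1]|\le3^{K_0}2^{K_0/2}e^{-W^2/4}\|g\|_{L^1}\le e^{-K_0}\|g\|_{L^1}.$$

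By the Hahn–Banach theorem, there is $q$ with $\|q\|_\infty\le e^{-K_0}$ and $\mathbb E[gq]=\mathbb E[gf_1]$ for all such $g$. Put $f_2=(f_1-q)/2$. It is bounded by one and orthogonal to all degrees at most $K_0$. Its correlation with the sign function is at least $(0.7/W-e^{-K_0})/2$, which exceeds $1/(4W)$ for large $W$.

*Part (i).* Write $z=\zeta+\sqrt\lambda\,\zeta'$, where $\zeta'$ is standard Gaussian and independent of $\zeta$. Averaging over $\zeta'$ turns each factor into $e^{-\lambda W^2/2}\sin(W\zeta_i)$.

*Part (ii).* Write $z=\sqrt{8\nu}\,\zeta+\sqrt{1-8\nu}\,\zeta'$, with $\zeta'$ as before. The covariance of $\zeta$ is $I+(\Gamma-I)/(8\nu)$, whose eigenvalues $\mu_i$ lie in $[1/2,3/2]$.

Averaging over $\zeta'$ turns each factor into $P_tf_2(\zeta_i)$, where $e^{-2t}=8\nu$. By orthogonality, $\|P_tf_2\|\le(8\nu)^{(K_0+1)/2}$. The density of $\zeta$ relative to the standard Gaussian has $L^2$ norm
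$$\prod_i\big(\mu_i(2-\mu_i)\big)^{-1/4}\le(4/3)^{n/4}.$$
By Cauchy–Schwarz, the expectation is at most
$$\big[(4/3)^{1/4}(8\nu)^{(K_0+1)/2}\big]^n\le(8\nu)^{K_0n/2}\le\nu^{K_0n/4}$$
in absolute value, since $8\nu\le\sqrt\nu\le1/8$. ∎

## B Detailed Proofs of Section 3.3

### B.1 Proof of Theorem 2

First suppose that all blocks are independent and all estimates have the required accuracy.

*Termination.* Let $\ell(t)=1-t$ for $t\le0$ and $\ell(t)=e^{-t}$ for $t>0$. Its derivative $-\min\{1,e^{-t}\}$ is 1-Lipschitz. Hence any update $v$ satisfies
$$\mathbb E\,\ell(Y(H+v))\le\mathbb E\,\ell(YH)-\mathbb E[Rv]+\tfrac12\mathbb Ev^2.$$
For $v=\hat\theta\cdot\phi$, orthonormality shows that the potential falls by at least
$$\hat\theta\cdot\theta-\tfrac12|\hat\theta|^2=\tfrac12\big(|\theta|^2-|\hat\theta-\theta|^2\big)\ge\tfrac32\alpha^2.$$
The same holds for $v=-\hat\theta_0h$. The potential starts at one and is nonnegative, so there are at most $\alpha^{-2}$ rounds.

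*Error.* In the last round, $|\theta|$ and $|\theta_0|$ are at most $4\alpha$. Put $F(x)=\mathbb E[R\mid X=x]$. The seed of $\phi$ is independent of $(X,R)$, so $\theta=\mathbb E[F(X)\phi]$. By Lemma 7,
$$\mathbb E[Rg(X)]\le5\alpha B\qquad\text{for all }g\in\mathfrak N(k,K,B).$$
The weight $w=\min\{1,e^{-YH}\}$ lies in $[0,1]$ and equals one whenever $h\ne Y$. Consequently,
$$\theta_0=2\,\mathrm{err}(h)-\mathbb Ew,\qquad \mathbb E[Rg(X)]\ge\mathbb Ew-\mathbb E(1-Yg(X))_+.$$
Combining these relations gives $\mathrm{err}(h)\le\frac12\mathbb E(1-Yg(X))_++\epsilon/2$, where the error is averaged over the seed.

By Markov's inequality, a random seed has error at most this average plus $\epsilon/4$ with probability at least $\epsilon/5$. Step 5 draws such a seed with probability at least $0.99$. With $O(\epsilon^{-2}\log(1/\epsilon))$ validation examples, all candidate errors are estimated within $\epsilon/8$ with probability at least $0.99$. Selection thus adds at most $\epsilon/2$.

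*Cost.* Put $\delta=\alpha^2/(100(m+2))$. By Lemma 6 and Chebyshev's inequality, $\lceil(d+1)^2\eta^{-4}\delta^{-1}\rceil$ fresh pairs estimate $M_l$ within $\eta$, except with probability $\delta$. Likewise, $\lceil(1+\dim\phi)\alpha^{-2}\delta^{-1}\rceil$ examples suffice for each of $\theta$ and $\theta_0$. A union bound makes all estimates accurate with probability at least $0.99$.

If $\tau\le\log d$, then $\dim\phi\le1/\eta$. Otherwise no pairs are used and $\dim\phi\le(d+1)^K$. By (1), the running time and the total number $M$ of blocks are both at most
$$(dpB/\epsilon)^C\exp\big(CK\min\{\tau,\log d\}\big).$$

Reserve these blocks in advance, with gaps of at least $G=\log(100M\sqrt d)$. By Proposition 1, using the real trajectory adds at most $0.01$ to the failure probability. Each block and its gap span $O(1+(L+G)/\tau)$ observations, which gives the stated cost. ∎

### B.2 Proof of Theorem 3

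Let $h^*(x)=\Lambda\big((\mathrm{sign}(u_i\cdot x-t_i))_{i\le k}\big)$, with unit vectors $u_i$ and $\Lambda:\{\pm1\}^k\to\{\pm1\}$.

Let $J$ have density proportional to $(\sin(t/4)/t)^4$. Then $\mathbb E|J|<\infty$, and the characteristic function of $J$ is supported in $[-1,1]$. The function $q(t)=\mathbb E\,\mathrm{sign}(t-J/W)$ is bounded by one, has Fourier support in $[-W,W]$, and satisfies $\int|q-\mathrm{sign}|\,dt\le2\mathbb E|J|/W$.

Substitute $q$ for each sign in the multilinear extension of $\Lambda$, and call the result $Q$. That extension and its first partial derivatives are bounded by one on $[-1,1]^k$. Hence $|Q|\le1$ and $\mathbb E|Q-h^*|\le k\,\mathbb E|J|/W$.

Use orthonormal coordinates on the span of the $u_i$. There $Q$ has Fourier support in the ball of radius $kW$, so Bernstein's inequality bounds each partial derivative of order $j$ by $(kW)^j$. The component $Q_j\in\mathcal H_j$ therefore satisfies
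$$\|Q_j\|^2=\frac{|\mathbb E\nabla^jQ|^2}{j!}\le\frac{(k^3W^2)^j}{j!}\le2^{-j}\qquad\text{for }j\ge2ek^3W^2.$$

Take $W=Ck/\epsilon$ and $K=\lceil2ek^3W^2\rceil$. Then $g=\sum_{j\le K}Q_j$ belongs to $\mathfrak N(k,K,1)$, and
$$\mathbb E|g-h^*|\le k\,\mathbb E|J|/W+2^{-K/2}\le\epsilon.$$
Thus $\frac12\mathbb E(1-Yg(X))_+\le\mathrm{err}(h^*)+\epsilon/2$. Apply Theorem 2 with accuracy $\epsilon/2$, noting that $p\le(K+1)^k$. ∎

### B.3 Proof of Theorem 4

Set $W=1/(16\epsilon)$. With either function of Lemma 8 as $f_0$, the halfspace $\mathrm{sign}(u\cdot x)$ has correlation at least $4\epsilon$ with the label. Its error is therefore at most $\frac12-2\epsilon$.

Let $\Sigma=(\rho^{|i-j|})_{i,j<N}$. This Toeplitz matrix has the Poisson kernel as its symbol, so its eigenvalues lie in $\big[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}\big]$. The $d\times N$ matrix of inputs equals $G\Sigma^{1/2}$, where $G$ has independent standard Gaussian entries. This change of variables preserves degree.

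Given $u$, the likelihood ratio with respect to $\mathbb Q$ is
$$\prod_i\big(1+Y_if_0(u\cdot X_{i\tau})\big)=\sum_{S}\Big(\prod_{i\in S}Y_i\Big)F_S(G^\top u),\qquad F_S(y)=\prod_{i\in S}f_0\big((\Sigma^{1/2}y)_i\big).$$
The quantity $\mathrm{Adv}_D$ is the $L^2(\mathbb Q)$ norm of its average over $u$, projected onto input degree at most $D$.

Let $F_{S,j}$ be the degree-$j$ Hermite component of $F_S$. Distinct label monomials are orthogonal. For unit vectors $u,u'$, the vectors $G^\top u$ and $G^\top u'$ are standard Gaussian with correlation $u\cdot u'$. Hence
$$\mathrm{Adv}_D^2=\sum_S\sum_{j\le D}\mathbb E_{u,u'}(u\cdot u')^j\,\|F_{S,j}\|^2.$$

Odd moments of $u\cdot u'$ vanish. Even moments of order $j\le D$ are at most $(j-1)!!\,d^{-j/2}\le\vartheta^j$, where $\vartheta=\sqrt{D/d}\le1/2$. Extending the sum to all $j$ gives
$$\mathrm{Adv}_D^2\le\sum_S\mathbb E\prod_{i\in S}f_0(z_i)f_0(z_i'),\qquad \mathrm{Cov}(z,z')=\Gamma=\begin{pmatrix}1&\vartheta\\\vartheta&1\end{pmatrix}\otimes\Sigma.\tag{9}$$

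Put $\nu=\max\{\rho,\vartheta\}$ and $t_*=\min\{\tau,\log(d/D)\}$. Eigenvalue bounds for $\Gamma$ pass to its principal submatrices, so Lemma 8 applies to each term of (9) with $n=2|S|$.

*Case $\nu>1/64$.* Take $f_0=f_1$. Here $t_*<9$, and $\Gamma\succeq\frac12\tanh(\tau/2)I\succeq(t_*/20)I$. By Lemma 8(i), each term is at most $\delta^{|S|}$, with $\delta=e^{-t_*W^2/20}$.

*Case $\nu\le1/64$.* Take $f_0=f_2$. The eigenvalues of $\Gamma$ lie in $\big[\frac{(1-\nu)^2}{1+\nu},\frac{(1+\nu)^2}{1-\nu}\big]$, so $\|\Gamma-I\|_{\rm op}\le4\nu$. By Lemma 8(ii), each term is at most $\delta^{|S|}$, with $\delta=\nu^{K_0/2}\le e^{-t_*K_0/4}$.

In both cases $\delta\le e^{-ct_*/\epsilon^2}$, and (9) is at most $(1+\delta)^N\le e^{N\delta}$. ∎

### B.4 Proof of Theorem 5

**Part (a).** Set $W=1/(16\epsilon)$ and $M=W/(2\pi\sqrt\kappa)$. Define $a(x)=M(x_1,\dots,x_n)\bmod1$. Let $u=v/\sqrt\kappa$, padded with zeros. Since $v$ is integral,
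$$2\pi\,a(x)\cdot v\equiv W\,u\cdot x\pmod{2\pi}.\tag{10}$$

Given the current state $x$, the next state should be $X'\sim\mathcal N(\rho x,(1-\rho^2)I)$. The coordinates of $a(X')$ are independent wrapped Gaussians with variance parameter $V=M^2(1-\rho^2)$. Since $1-\rho^2\ge\frac12\min\{\tau,1\}$, the hypothesis with $c=\frac12(32\pi)^{-2}$ gives $V\ge\log(2n)$. By Poisson summation, the density $\pi_x$ of $a(X')$ satisfies
$$\pi_x\le\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2V}\Big)^n\le(1+1/n)^n\le3.$$

One labelled step is generated as follows.

1. Request samples $(a,b)$, accepting each with probability $\pi_x(a)/3$, until one is accepted.
2. Draw $X'$ from its Gaussian law conditioned on $a(X')=a$. This takes $n$ one-dimensional discrete Gaussian draws and $d-n$ ordinary ones.
3. Draw a label in $\{\pm1\}$ with mean $\sin(2\pi b)$.

The same procedure with $\rho=0$ generates the initial state and independent validation examples. The inputs have exactly the required law. Acceptance does not look at $b$, so the labels are conditionally independent given the inputs.

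If $b$ is uniform, the labels are fair signs and every classifier has error $1/2$. Otherwise, (10) shows that Assumption 1 holds with
$$f(x)=e^{-2\pi^2/100}\sin(W\,u\cdot x).$$
By Lemma 8, the correlation of $f$ with $\mathrm{sign}(u\cdot x)$ is at least $0.8\cdot0.7/W\ge4\epsilon$. The learner then reaches error at most $\frac12-\epsilon$ with probability at least $0.9$.

Run the learner, and use $O(\epsilon^{-2})$ validation examples to compare its error with $\frac12-\frac\epsilon2$. Each simulated step uses three samples in expectation. Capping the number of samples and truncating the Gaussian series changes the outcome with probability at most $0.02$, at polynomial cost. The resulting advantage exceeds $1/2$.

**Part (b).** In dimension $n$, the transition density relative to the standard Gaussian is
$$\pi(x,x')=(1-\rho^2)^{-n/2}\exp\Big(\frac{2\rho\,x\cdot x'-\rho^2|x|^2-\rho^2|x'|^2}{2(1-\rho^2)}\Big).$$
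Let $\mathcal B$ be the centered ball of squared radius $R_0^2=2n+3\log(100N)$. By the chi-square tail bound, a true trajectory of length $N$ stays in $\mathcal B$ with probability at least $0.99$. Since $\rho n\le1$ and $\rho\le1/e$, on $\mathcal B\times\mathcal B$ we have
$$\pi\le\exp\big(\rho^2n+\rho R_0^2/(1-\rho^2)\big)\le CN^2=:\bar\pi.$$

Start from one independent example. From state $x$, accept a new example $(x',y')$ with probability $\min\{1,\pi(x,x')/\bar\pi\}$. Abort if a state leaves $\mathcal B$. The accepted point has density proportional to $\min\{\pi,\bar\pi\}$, with normalizing constant at most one. This density is therefore at least $\pi$ on $\mathcal B$. So the simulated law dominates the true law on labelled paths inside $\mathcal B$, and the two are within $0.01$ in total variation.

For $x\in\mathcal B$, a true step satisfies $\mathbb E|X'|^2\le\rho^2R_0^2+n\le\frac23R_0^2$. By Markov's inequality, it lands in $\mathcal B$ with probability at least $1/3$. Each trial is thus accepted with probability at least $1/(3\bar\pi)$, and $300\bar\pi N$ examples suffice with probability at least $0.99$.

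Append $d-n$ independently simulated coordinates and run the learner. At test time, fill these coordinates with fresh Gaussians. Every halfspace on $\mathbb R^n$ extends to one on $\mathbb R^d$ with the same error. The resulting classifier therefore has excess error at most $\epsilon$ with probability at least $0.88$. ∎
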